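# The Price of Switching Opponents in Parametric Markov Games Without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a known, finite, continuing Markov game with observed actions, and a family of $N$ opponent policies. Suppose that each policy has bounded bias span and can be learned with $\mathcal O(\sqrt T)$ regret from every initial state. We determine the worst-case regret, over all such games and families, when the opponent plays $\ell$ stationary phases. The answer depends on the *splices* of the family, which are policies that copy a possibly different member in each state. Against switches fixed in advance, the rate is $\sqrt{\ell T}$ if splices have bounded diameter, $\ell^{2/5}T^{3/5}$ if they have bounded span, and $\ell^{1/3}T^{2/3}$ without either condition. If the opponent times its switches by watching the learner, the middle rate also becomes $\ell^{1/3}T^{2/3}$. The upper bounds are polynomial in $\log(NT)$ and the assumed constants, and have no other dependence on the numbers of states and actions. The first two do not require knowledge of $\ell$. The matching lower bounds for exponents $3/5$ and $2/3$ use games with five learner actions and order $T/\ell$ states.

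## 1 INTRODUCTION

An agent models its opponent so that the cost of learning depends on the complexity of the model rather than the size of the game. DiGiovanni and Tewari [2021] sought to preserve this benefit when the opponent occasionally changes its policy. Their algorithm, TSMG, adds change detection to Thompson sampling and has regret $\tilde{\mathcal O}(\sqrt{\ell T})$ over $\ell$ phases. Its analysis requires long phases, well-separated policies, and an ergodicity condition under which every state is visited with positive frequency. Their experiments suggested that ergodicity might be unnecessary.

Without ergodicity, an opponent can change its behavior in states that the learner has stopped visiting. A player who always defects, for example, never discovers that its partner has become willing to reciprocate. In bandits and episodic reinforcement learning (RL), the remedy is to interleave short and long experiments, and the rate remains $\sqrt{\ell T}$ [Auer et al., 2019, Wei and Luo, 2021]. It is therefore natural to expect that any small family that can be learned at rate $\sqrt T$ can be tracked at rate $\sqrt{\ell T}$.

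We show that this is false in continuing games, and we find the correct rates. Throughout, the game is known, and each fixed opponent has bounded span and is learnable at rate $\sqrt T$ from every state.

| Further condition | Switch times | Worst-case regret | Results |
|---|---|---|---|
| Splices have bounded diameter | oblivious | $\ell^{1/2}T^{1/2}$ | Theorem 6 |
| Splices have bounded span | oblivious | $\ell^{2/5}T^{3/5}$ | Theorems 5, 9(a) |
| Splices have bounded span | strategic | $\ell^{1/3}T^{2/3}$ | Proposition 7, Theorem 9(b) |
| None, or logarithmic diameter for each member | either | $\ell^{1/3}T^{2/3}$ | Proposition 7, Theorem 9(c) |

The table suppresses polynomial factors in $\log(NT)$ and the assumed constants. The worst case ranges over games of all sizes.

The exponent $3/5$ arises because an interrupted experiment may lose its progress. Consider a phase of length $n$ in which finding an improvement of size $\Delta$ takes $m=\Delta^{-2}$ consecutive steps. Skipping this experiment risks regret $n\Delta$. Running it carries a different risk: with probability about $m/n$, a large change occurs during the experiment and goes unnoticed for about $m$ steps. The costs $n/\sqrt m$ and $m^2/n$ balance at $n^{3/5}$. Our main upper bound shows that, when splices have bounded span and switches are oblivious, no family is substantially harder than this.

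## 2 RELATED WORK

Jaksch et al. [2010] obtain regret of order $\ell^{1/3}T^{2/3}$ in changing Markov decision processes (MDPs) by restarting on a fixed schedule. MASTER [Wei and Luo, 2021] improves the rate to $\sqrt{\ell T}$ for optimistic base algorithms. Its general reduction applies to problems in which no state carries over between rounds, and its average-reward extension is tabular. Theorem 9 shows that no such reduction exists for general continuing problems unless it pays for the size of the state space.

Gerogiannis et al. [2026] report a gap in the analysis of MASTER, on which our proofs do not rely. They obtain $\sqrt{\ell T}$ rates for episodic tabular and linear MDPs under reachability and spacing conditions. Feng et al. [2023] study nonstationary episodic MDPs with general function approximation. Liu et al. [2026] bound an empirical Nash-value regret against switching opponents in episodic games. To our knowledge, no earlier bound improves on $T^{2/3}$ for general continuing families without ergodicity or dependence on the number of states.

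In bandits, an adaptive adversary obstructs adaptation to an unknown $\ell$ [Marinov and Zimmert, 2021], but does not change the exponent when $\ell$ is known [Audibert and Bubeck, 2010]. Our separation between oblivious and strategic timing holds with $\ell$ known.

Several of our tools are standard. We combine halving [Littlestone, 1988], the metric median of Nemirovski and Yudin [see Hsu and Sabato, 2016], likelihood-ratio tests [Page, 1954], and the exponential inequality relating likelihood to Hellinger distance [Zhang, 2006]. Random experiments at several scales come from Auer et al. [2019], and our nested schedule follows Wei and Luo [2021]. Besson et al. [2022] raise the exploration rate after each restart, as we do after each epoch. Charging regret to Hellinger error follows Foster et al. [2021]. Cheung et al. [2020] observed that combining transitions from different MDPs can greatly increase the diameter. Our lower bounds extend the hidden-change argument of Garivier and Moulines [2011].

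## 3 PROBLEM DESCRIPTION AND ALGORITHM

### 3.1 PRELIMINARIES

The game has finite state and action spaces, a known transition kernel $\mathcal T$, and a known reward $r(s,a,b)\in[0,1]$ for player 1, the learner. At time $t=0,\dots,T-1$, the players observe $S_t$ and simultaneously choose $A_t^{(1)}$ and $A_t^{(2)}$. Both actions are revealed, and player 1 receives $R_t=r(S_t,A_t^{(1)},A_t^{(2)})$.

Player 2 draws its action from $\pi_{\theta_t}(\cdot|S_t)$. The family $\{\pi_\theta:\theta\in\Theta\}$ is known and has $N\ge2$ members. A *phase* is a maximal interval on which $\theta_t$ is constant, and there are at most $\ell\le T$ phases. Player 2 is *oblivious* if the sequence $(\theta_t)$ is fixed in advance. It is *strategic* if $\theta_t$ may depend on the observed history through $S_t$.

A stationary policy $\sigma$ of player 2 has *span at most $H$* if some $g\in[0,1]$ and $h:\mathcal S\to[0,H]$ satisfy

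$$g+h(s)=\max_a\sum_b\sigma(b|s)\Big[r(s,a,b)+\sum_{s'}\mathcal T(s'|s,a,b)h(s')\Big]\quad\text{for all }s.\tag{1}$$

Then $g$ is player 1's optimal average reward against $\sigma$, which we denote by $\mu(\sigma)$. We abbreviate $\mu(\pi_\theta)$ to $\mu(\theta)$. The policy $\sigma$ has *diameter at most $H$* if, against it, player 1 can reach any state from any other in at most $H$ expected steps. Diameter at most $H$ implies span at most $H$ [Bartlett and Tewari, 2009].

As in DiGiovanni and Tewari [2021], regret is

$$\mathcal R(T)=\sum_{t=0}^{T-1}\big(\mu(\theta_t)-R_t\big).$$

A *splice* is a policy of the form $\sigma(\cdot|s)=\pi_{\theta(s)}(\cdot|s)$ for some map $\theta:\mathcal S\to\Theta$. We compare policies at a state using the Hellinger metric $\rho_s$, defined by

$$\rho_s(\sigma,\sigma')^2=1-\sum_b\sqrt{\sigma(b|s)\sigma'(b|s)}.$$

Total variation distance is at most $\sqrt2\rho_s$.

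### 3.2 HALVING WITH PROBES FOR MARKOV GAMES (HPMG)

HPMG is given $T$, constants $C,H\ge1$, and a stationary learner $\mathrm{ALG}_m$ for each horizon $m$ (see Assumption 1). Set

$$\beta=2\log(NT^2),\qquad B=\big\lceil4C+33H\sqrt\beta\big\rceil,\qquad L_{u,t}(\theta)=\prod_{i=u}^t\pi_\theta(A^{(2)}_i|S_i).$$

The *center* of a nonempty set $W\subseteq\Theta$ is the following splice. For each state $s$ and each $\theta\in\Theta$, take the smallest closed $\rho_s$-ball around $\pi_\theta$ that contains $\pi_\vartheta$ for more than half of the $\vartheta\in W$. At $s$, the center copies a $\theta$ whose ball has the least radius.

**Algorithm 1** HPMG

1. Initialize $V\leftarrow\Theta$, $u_0\leftarrow0$, $t\leftarrow0$.
2. For epochs $k=1,2,\dots$, until $t=T$:
   1. Set $W\leftarrow V$. Let $\sigma$ be the center of $W$, and let $(\bar g,h)$ solve (1) for $\sigma$.
   2. Repeat the following until $|V|\le\frac23|W|$:
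      - If a probe has control, let it act. Otherwise take a *greedy* step, using a maximizing action in (1).
      - Delete from $V$ each $\theta$ such that $L_{u,t}(\theta')>e^\beta L_{u,t}(\theta)$ for some $\theta'\in\Theta$ and $u\in[u_0,t]$.
      - Set $t\leftarrow t+1$.
   3. Discard all probes. If $V=\emptyset$, *reset*: $V\leftarrow\Theta$ and $u_0\leftarrow t$.

A *probe of scale* $j\ge1$ is a fresh copy of $\mathrm{ALG}_{m_j}$, where $m_j=4^jB^2$. Thus $B/\sqrt{m_j}=2^{-j}$. A probe ends after $m_j$ steps of its own. It is aborted earlier if the sum of $\bar g-R_t$ over those steps exceeds $B\sqrt{m_j}$. Probes are launched by one of two schedules, using independent randomness.

**Sequential schedule.** In epoch $k$, let $\epsilon_k=(B^2k/T)^{1/5}$ and allow the scales with $2^{-j}\ge\epsilon_k^2$. A time is *free* if no earlier probe is still running. At each free time, launch at most one probe, choosing scale $j$ with probability

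$$\lambda_j=2^{-j}\epsilon_k^3/(4B^2).$$

That probe keeps control until it ends.

**Nested schedule.** In epoch $k$, let $\delta_k=(B^2k/T)^{1/2}$ and allow the scales with $2^{-j}\ge\delta_k$. For each such $j$, divide the time from the start of the epoch into *frames* of length $M_j=16m_j$. At the start of each frame, launch a probe of scale $j$ with probability $p_j=2^j\delta_k/32$. This probe ends with its frame at the latest.

The running probe of smallest scale has control. If it was interrupted and the state differs from the one where it left off, it takes a *travel step*. This means playing an action that minimizes the expected time to reach that state against $\sigma$. Otherwise it takes its next own step.

## 4 ANALYSIS

### 4.1 NOTATION

Let $K=\ell\lfloor1+\log_{3/2}N\rfloor$. In analyzing HPMG we assume $T\ge B^2K$, since otherwise the claimed bounds follow from $\mathcal R(T)\le T$.

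Let $U$ be the set of times in the first $K$ epochs. A *cell* is a nonempty intersection of an epoch and a phase. Write $\bar g_t$ for the value of $\bar g$ at time $t$, and $x_t=\rho_{S_t}(\pi_{\theta_t},\sigma)$ for the error of the current center.

Let $\mathbb E_t$ condition on everything before player 2's action at time $t$, including $A_t^{(1)}$. The bracket in (1) lies in $[0,2H]$, and $2\sqrt2<3$. Therefore

$$\begin{aligned}\mathbb E_t[R_t+h(S_{t+1})]&\le\bar g+h(S_t)+3Hx_t&&\text{at every step},\\ \mathbb E_t[R_t+h(S_{t+1})]&\ge\bar g+h(S_t)-3Hx_t&&\text{at greedy steps}.\end{aligned}\tag{2}$$

### 4.2 ASSUMPTIONS

The first assumption says that the problem without switches is solvable. The learner may be Thompson sampling, an optimistic method, or any other algorithm with this guarantee.

**Assumption 1.** *Every $\pi_\theta$ has span at most $H$. For each $m$, there is an algorithm $\mathrm{ALG}_m$ whose expected regret over $m$ steps is at most $C\sqrt m$, against every fixed $\theta$ and from every initial state.*

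**Assumption 2.** *Every splice has span at most $H$.*

**Assumption 3.** *Every splice has diameter at most $H$.*

Assumption 3 implies Assumption 2, and neither requires ergodicity. For example, Assumption 3 holds when the state consists of player 1's last $H$ actions, even though there are exponentially many states. It also holds, for some $H$, in every irreducible game. We place no condition on phase lengths or on the size of a change.

### 4.3 MAIN RESULTS

Assumptions 1 and 2 are in force in Lemmas 1–4. The first lemma says that whenever the center is inaccurate along a trajectory, so is a constant fraction of $W$. The true parameter need not belong to $W$.

**Lemma 1.** *Let $\sigma$ be the center of $W$. Fix $\theta\in\Theta$ and states $s_1,\dots,s_n$, and put $X=\sum_i\rho_{s_i}(\pi_\theta,\sigma)^2$. At least a third of the $\vartheta\in W$ satisfy $\sum_i\rho_{s_i}(\pi_\theta,\pi_\vartheta)^2\ge X/16$.*

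*Proof.* Let $d_i=\rho_{s_i}(\pi_\theta,\sigma)$. At least half of $W$ lies at $\rho_{s_i}$-distance at least $d_i/2$ from $\pi_\theta$. Otherwise, the majority ball around $\pi_\theta$ would have radius below $d_i/2$, and so would the one around $\sigma$. These balls share a member of $W$, which would give $d_i<d_i$.

It follows that

$$f(\vartheta)=\sum_i d_i^2\,\mathbb I[\rho_{s_i}(\pi_\theta,\pi_\vartheta)\ge d_i/2]$$

has average at least $X/2$ over $W$. Since $f\le X$, at least a third of $W$ has $f\ge X/4$. The sum in the statement is at least $f(\vartheta)/4$. ∎

Hence an inaccurate center cannot last long, and there are few epochs.

**Lemma 2.** *Let player 2 be oblivious. For each time $u$, there is an event $G_u$ with the following properties.*

*(a) Given everything before player 2's action at time $u$, its probability is at least $1-T^{-2}$.*

*(b) On $G_u$, the sum of $x_t^2$ from $u$ to the end of its cell is at most $17\beta$.*

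*(c) On $\bigcap_uG_u$, there are at most $K$ epochs.*

*Consequently, $\mathbb E\sum_tx_t^2\le35\beta K$ and $\mathbb E(T-|U|)\le1$.*

*Proof.* For each $\vartheta\in\Theta$, and for $t\ge u$ in the phase of $u$, the process

$$\sqrt{\frac{L_{u,t}(\vartheta)}{L_{u,t}(\theta_u)}}\ \exp\Big(\sum_{i=u}^t\rho_{S_i}(\pi_{\theta_u},\pi_\vartheta)^2\Big)$$

is a nonnegative supermartingale started at 1, because $(1-z)e^z\le1$. Let $G_u$ be the event that none of these $N$ processes ever exceeds $e^{\beta/2}=NT^2$. Ville's inequality gives (a).

Suppose $G_u$ holds and $\sum_{i=u}^tx_i^2>16\beta$ for some $t$ in the cell of $u$. By Lemma 1, the sum in the exponent exceeds $\beta$ for at least a third of $W$. These parameters satisfy $L_{u,t}(\vartheta)<e^{-\beta}L_{u,t}(\theta_u)$. They are therefore deleted by time $t$, and the epoch ends there. Since $x_t^2\le1\le\beta$, this proves (b).

On $\bigcap_uG_u$, a stretch that begins with $V=\Theta$ and stays within one phase never deletes the true parameter. Each stretch ending in a reset thus contains a switch, so there are at most $\ell-1$ resets. Between resets, $|W|$ shrinks by a factor of at least $3/2$ per epoch. This proves (c).

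Finally, $\bigcap_uG_u$ has probability at least $1-1/T$, and on it there are at most $K+\ell\le2K$ cells. The two expectation bounds follow. ∎

Next we show that a stationary learner exposes any model that underestimates the attainable reward.

**Lemma 3.** *Let $\sigma$ have span at most $H$, and suppose $\mu(\theta)>\mu(\sigma)+B/\sqrt m$. Run $\mathrm{ALG}_m$ against $\theta$ from any state. With probability at least $5/8$, every partial sum of $\mu(\sigma)-R_t$ is at most $B\sqrt m$, and $\sum_{t<m}\rho_{S_t}(\pi_\theta,\sigma)^2>17\beta$.*

*Proof.* Let $h_\theta$ solve (1) for $\pi_\theta$. We can write

$$\mu(\theta)-R_t=h_\theta(S_{t+1})-h_\theta(S_t)+\Gamma_t+\xi_t,$$

where $\Gamma_t\ge0$ is the slack of the chosen action in (1), and $\xi_t$ is a martingale difference with conditional variance at most $H^2$. Assumption 1 gives $\mathbb E\sum_t\Gamma_t\le C\sqrt m+H$.

Let $Z\ge0$ be the largest partial sum of $\mu(\theta)-R_t$, including the empty sum. Doob's $L^2$ inequality yields

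$$\mathbb EZ\le H+(C\sqrt m+H)+2H\sqrt m\le(C+4H)\sqrt m.$$

So $Z\le(4C+16H)\sqrt m$ with probability at least $3/4$. This implies the first conclusion, because $\mu(\sigma)<\mu(\theta)$.

Write $x_t=\rho_{S_t}(\pi_\theta,\sigma)$. By the first line of (2) for $\sigma$ and Chebyshev's inequality, with probability at least $8/9$,

$$\sum_{t<m}(R_t-\mu(\sigma))\le H+3H\sum_{t<m}x_t+3H\sqrt m.$$

Both events hold with probability at least $23/36>5/8$. If also $\sum_tx_t^2\le17\beta$, then adding the two bounds and using Cauchy–Schwarz gives

$$m(\mu(\theta)-\mu(\sigma))\le\big(4C+20H+3H\sqrt{17\beta}\big)\sqrt m\le B\sqrt m.$$

This contradicts the hypothesis. ∎

The last lemma reduces regret to the cost of probes and the amount by which $\bar g_t$ underestimates $\mu(\theta_t)$.

**Lemma 4.** *Let player 2 be oblivious. Use the sequential schedule, or the nested schedule under Assumption 3. Let $\Pi$ be the sum of $2^j$ over all probes launched in $U$, where $j$ is the probe's scale. Then*

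$$\mathbb E\mathcal R(T)\le3B\sqrt{KT}+2B^2\,\mathbb E\Pi+\mathbb E\sum_{t\in U}(\mu(\theta_t)-\bar g_t)_+.$$

*Proof.* Times outside $U$ cost at most 1 in expectation. It remains to bound $\mathbb E\sum_{t\in U}(\bar g_t-R_t)$. Let $P$ be the number of probes launched in $U$.

*Greedy steps* form at most $K+P$ runs, each within one epoch. Summing the second line of (2) over each run bounds their contribution by $H\,\mathbb E(K+P)+3H\,\mathbb E\sum_tx_t$.

*Own steps* of a scale-$j$ probe contribute at most $2^jB^2+1$, by the abort rule.

*Travel steps* contribute at most 1 each. Let $\phi(s)\in[0,H]$ be the least expected time from $s$ to the travel target against $\sigma$. At a travel step,

$$\mathbb E_t\phi(S_{t+1})\le\phi(S_t)-1+\sqrt2Hx_t\le\phi(S_t)-\tfrac12+H^2x_t^2.$$

Call a maximal run of travel steps by one probe a *trip*. Summing over trips gives

$$\mathbb E[\#\text{travel steps}]\le2H\,\mathbb E[\#\text{trips}]+2H^2\,\mathbb E\sum_{t\text{ travel}}x_t^2.\tag{3}$$

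Each trip immediately follows the last step of a distinct probe of smaller scale, so there are at most $P$ trips.

By Lemma 2, the three contributions total at most

$$HK+70H^2\beta K+3H\sqrt{35\beta KT}+B^2\,\mathbb E\Pi+(1+3H)\,\mathbb EP.$$

The first two terms sum to at most $B^2K\le B\sqrt{KT}$. The third is at most $B\sqrt{KT}$, and the last is at most $B^2\,\mathbb E\Pi$. ∎

We can now prove the main upper bound. The delicate point is that a long probe blocks the short probes that would reveal a large change. We show that this cost is paid once per epoch, however many switches go unnoticed.

**Theorem 5.** *Under Assumptions 1 and 2, against any oblivious player 2 and without knowing $\ell$, HPMG with the sequential schedule satisfies*

$$\mathbb E\mathcal R(T)\le100\,B^{4/5}K^{2/5}T^{3/5}=\mathcal O\Big(\big(C+H\sqrt{\log(NT)}\big)^{4/5}(\ell\log N)^{2/5}\,T^{3/5}\Big).$$

*Proof.* Fix an epoch $k\le K$, condition on the history at its start, and write $\epsilon=\epsilon_k\le1$. Summing over the allowed scales gives

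$$\sum_j\lambda_jm_j\le\frac12,\qquad\sum_j\lambda_jm_j^2\le\frac{B^2}{2\epsilon^3},\qquad2B^2\sum_j2^j\lambda_j\le\epsilon^3\log_2\frac1\epsilon\le\epsilon^2.\tag{4}$$

Applied to all epochs, the last inequality shows that $2B^2\,\mathbb E\Pi\le T\epsilon_K^2$.

Using this epoch's $\bar g$, define $y_t=(\mu(\theta_t)-\bar g)_+$ for all remaining $t<T$, including times after the epoch ends. If $y_t>0$, let $j(t)\ge1$ satisfy $2^{-j(t)}<y_t\le2^{1-j(t)}$. Call $t$ *detectable* if $j(t)$ is allowed and $[t,t+m_{j(t)})$ lies within one phase. Put $z_t=y_t$ at detectable times and $z_t=0$ at all others. Because player 2 is oblivious, the whole sequence $(z_t)$ is fixed under our conditioning.

*Undetectable times.* If $j(t)$ is not allowed, then $y_t\le2\epsilon_K^2$. Otherwise, an undetectable $t$ has $w_t<m_{j(t)}$, where $w_t\ge1$ is the number of steps left in its phase. Then $y_t\le2B/\sqrt{m_{j(t)}}\le2B/\sqrt{w_t}$. Since $\sum_tw_t^{-1/2}\le2\sqrt{\ell T}$, undetectable times in $U$ contribute at most

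$$2T\epsilon_K^2+4B\sqrt{\ell T}.$$

*Free times.* Let $F$ be the expected sum of $z_t$ over the free times of the epoch. Suppose a probe of scale $j(t)$ is launched at a detectable time $t$. If it is cut short, complete it by an independent simulation against $\theta_t$. With conditional probability at least $5/8-T^{-2}\ge1/2$, both the conclusion of Lemma 3 and $G_t$ hold. The probe is then not aborted, and by Lemma 2(b) it cannot finish within the cell. So the epoch ends during this probe.

The epoch ends during at most one probe. Hence

$$1\ge\mathbb E\sum_{t\text{ free, detectable}}\frac{\lambda_{j(t)}}2\ge\frac{\epsilon^3}{16B^2}F.$$

*Blocked times.* Let $F'$ be the expected sum of $z_t$ over the other times of the epoch. Each such time is covered by a probe launched at an earlier free time $u$. Since $(z_t)$ does not depend on the launch,

$$F'\le\mathbb E\sum_{u\text{ free}}\sum_j\lambda_j\sum_{t=u+1}^{u+m_j-1}z_t.$$

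For a fixed $j$, each $t$ is counted at most $m_j$ times, and at most $m_j$ of the counted times fall after the epoch. Using $z_t\le1$ and (4),

$$F'\le\sum_j\lambda_jm_j\,(F+F'+m_j)\le\frac{F+F'}2+\frac{B^2}{2\epsilon^3}.$$

Therefore $F+F'\le2F+B^2\epsilon^{-3}\le33B^2\epsilon^{-3}$.

Summing over epochs gives $33B^2\sum_{k\le K}\epsilon_k^{-3}\le83\,T\epsilon_K^2$. Lemma 4 now yields

$$\mathbb E\mathcal R(T)\le86\,T\epsilon_K^2+7B\sqrt{KT}.$$

Finally, $B\sqrt{KT}=T\epsilon_K^{5/2}\le T\epsilon_K^2=B^{4/5}K^{2/5}T^{3/5}$. ∎

Under Assumption 3, an interrupted probe can return to where it stopped, which removes the blocking cost. The proof is in Appendix A.

**Theorem 6.** *Under Assumptions 1 and 3, for $T\ge2$, against any oblivious player 2 and without knowing $\ell$, HPMG with the nested schedule satisfies $\mathbb E\mathcal R(T)=\mathcal O(B\sqrt{KT}\log T)$.*

The standard $\Omega(\sqrt{\ell T})$ lower bound applies here. It already holds in a one-state game in which player 1 predicts a coin whose bias, of order $\pm\sqrt{\ell/T}$, is redrawn in each phase.

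For the remaining cases we use the restart argument of Jaksch et al. [2010].

**Proposition 7.** *Under Assumption 1, with $\ell$ known, restart $\mathrm{ALG}_m$ every $m=\lceil(CT/\ell)^{2/3}\rceil$ steps. Against any strategic player 2, $\mathbb E\mathcal R(T)\le5C^{2/3}\ell^{1/3}T^{2/3}$.*

*Proof.* Couple each full run with one in which player 2 keeps the parameter it had at the start of that run. The two regrets agree unless the run contains a switch, and then they differ by at most $2m$. A final partial run costs at most $m$. The total is at most $CT/\sqrt m+2m\ell$. ∎

**Remark 8.** Theorems 5 and 6 extend to infinite families by covering. Run HPMG on a finite subfamily that approximates each member within total variation $T^{-2}$ at every state. Replacing each $\theta_t$ by its approximation changes the expected total reward by at most 1, by coupling. It changes each $\mu(\theta_t)$ by at most $2H/T^2$, by (1). For a Lipschitz family on a bounded subset of $\mathbb R^p$, one can take $\log N=\mathcal O(p\log T)$.

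## 5 LOWER BOUNDS

**Theorem 9.** *There are universal constants $c,c'>0$ with the following property. Let $\ell\ge2$ and $T\ge c'\ell$. In each case below, there is a game with $\mathcal O(T/\ell)$ states, five actions for player 1 and two for player 2, together with a family of $N\le16T$ policies satisfying Assumption 1 with $C=2$ and $H=1$. Every learner, even one that knows $\ell$ and $T$, incurs the stated expected regret against some opponent with at most $\ell$ phases, each of length at least $T/(4\ell)$.*

*(a) Every stationary policy of player 2 has span at most 1, the opponent is oblivious, and the regret is at least $c\,\ell^{2/5}T^{3/5}$.*

*(b) Every stationary policy of player 2 has span at most 1, the opponent is strategic, and the regret is at least $c\,\ell^{1/3}T^{2/3}/(\log T)^{1/3}$.*

*(c) Every member of the family has diameter $\mathcal O(\log T)$, the opponent is oblivious, and the regret is at least $c\,\ell^{1/3}T^{2/3}$.*

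The three proofs share the following setup.

**Time.** Let $q=\lfloor\ell/2\rfloor$, and let $n$ be the largest power of two with $4nq\le T$. Then $n\ge T/(4\ell)$, so $n$ is large when $c'$ is large. Divide time into $q$ blocks of length $4n$, each with two phases. Any leftover steps extend the last phase. Within a block, we number times from 0 and tile $[n,3n)$ by *slots* of length $w$, a power of two.

Each proof specifies $w$ and a length $m$. Put $\Delta=m^{-1/2}$ and $d=\log_2n+5$. For large $n$, our choices satisfy

$$2d+3\le m\le n,\qquad\Delta\le1/4,\qquad(d+2+\log_2m)\Delta\le1.$$

**States and actions.** There is a *gate*, a *corridor* $c_1,c_2,\dots$, and a binary tree of depth $d$ whose $32n$ leaves are *doors*. Player 2 chooses 0 or 1. Player 1's actions are as follows.

- `gate` moves to the gate, and `root` moves to the root of the tree.
- `walk` moves to the next corridor cell if there is one, and to $c_1$ from any other state.
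- `left` and `right` descend the tree, stay in place at a door, and move to the root from elsewhere.

At the gate, the reward is 1 if player 2 plays 1. All rewards not specified are $1/2$.

**Reduction to one block.** In our games $R_t\le\mu(\theta_t)$ always, so we may ignore any steps. After integrating out its private randomness, the learner is a map from observed histories to action distributions. We bound the expected regret in a block from below, given any earlier history, using fresh randomness for player 2. Summing over blocks and then fixing that randomness proves the theorem.

Call a slot *blind* if player 1 does not visit the gate during it. To *open the gate* is to change player 2's action there from 0 to 1, leaving the rest of its policy unchanged. Opening the gate at the start of a slot does not change the probability that the slot is blind, because play is unaffected until the next visit to the gate. With the gate open, $\mu=1$, so a blind slot costs at least $w/4$.

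### 5.1 GAME 1: INFORMATION AT THE END OF THE CORRIDOR

The corridor has $m+d$ cells. A door pays $1/2+\Delta$ if player 2 plays 1 there. The family has the following members.

- The *null* policy always plays 0. Its value $\mu$ is $1/2$.
- The *gate* policy plays 1 only at the gate. Its value is 1.
- For each door $i\in\{0,1\}^d$, policy $i$ plays 1 at that door, plays the bit $i_j$ at $c_{m+j}$, and plays 0 elsewhere. Its value is $1/2+\Delta$.

To learn a fixed member, check the gate and stay there if it is open. Otherwise walk the corridor, go to the door that was spelled out, and stay there. This takes at most $2m$ steps. The regret over $t$ steps is at most $\max\{1/2,\Delta\min(t,2m)\}\le2\sqrt t$.

Now take any stationary policy of player 2. Transitions are deterministic, and the mean reward depends only on the state. Its maximum $g$ is attained at the gate or at a door, where player 1 can stay. Let $v(s)$ be the least total shortfall from $g$ along an infinite path from $s$. Then $(g,1-v)$ solves (1). If the gate is best, $v\le1/2$. Otherwise $v\le(d+1)\Delta\le1$. So the span is at most 1.

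*Proof of Theorem 9(a).* Choose $w$ within a factor of two of $n^{4/5}$, and let $m=2w$. Let $P_0$ be the law of play when player 2 uses the null policy throughout the block. Let $E$ be the event that one of $c_{m+1},\dots,c_{m+d}$ is visited during $[2n,3n)$. Player 2 starts the block with the null policy, and follows each of two plans with probability $1/2$.

*Plan 1: switch at time $2n$ to a uniformly random door policy $i$.* Suppose $P_0(E)\le1/2$. The null trajectory visits at most $n$ doors during $[2n,3n)$. With probability at least $1/2-1/32\ge1/4$, it avoids both the last $d$ corridor cells and door $i$ in this interval. The actual trajectory then agrees with it up to time $3n$ and earns $1/2$ per step. So the expected regret is at least $n\Delta/4$.

*Plan 2: open the gate at the start of a uniformly random slot.* Suppose $P_0(E)>1/2$. On $E$, the learner spends $m=2w$ consecutive steps of $[n,3n)$ in the corridor, so some slot is blind. There are $2n/w$ slots, so the expected regret is at least

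$$\frac12\cdot\frac w{2n}\cdot\frac w4=\frac{w^2}{16n}.$$

In either case the block costs at least $\frac12\min\{n\Delta/4,\ w^2/(16n)\}=\Omega(n^{3/5})$. Multiplying by $q\ge\ell/3$ proves (a). ∎

### 5.2 GAME 1 WITH STRATEGIC TIMING

A strategic opponent can wait for the learner to enter the corridor. The learner can respond with false starts, but these gain it only a logarithmic factor.

*Proof of Theorem 9(b).* Let $J=\log_2(8n)$, choose $w$ within a factor of two of $n^{2/3}J^{-1/3}$, and let $m=(J+1)w$. Plan 1 is unchanged, and it costs at least $n\Delta/4$ if $P_0(E)\le1/2$.

Call a slot *exposed* if, given the history at its start, its $P_0$-probability of being blind is at least $1/2$. In the new Plan 2, player 2 opens the gate at the start of the first exposed slot, or at time $3n$ if there is none.

Suppose $P_0(E)>1/2$. On $E$, there are $J$ consecutive blind slots. By successive conditioning, the probability that $J$ specified consecutive slots are all blind and all unexposed is at most $2^{-J}$. A union bound gives

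$$P_0(\text{some slot is exposed})\ge\tfrac12-2n\,2^{-J}=\tfrac14.$$

The first exposed slot is blind with conditional probability at least $1/2$, so Plan 2 costs at least $w/32$. Both $w$ and $n\Delta$ are of order $n^{2/3}J^{-1/3}$. Summing over blocks proves (b). ∎

### 5.3 GAME 2: REWARD AT THE END OF THE CORRIDOR

Choose $w$ within a factor of two of $n^{2/3}$, and let $m=2w$. The corridor now has $m$ cells. The last cell $c_m$ pays $1/2+\Delta$, and `walk` stays there. Doors pay $1/2$.

We add a second binary tree, whose leaves are $c_1,\dots,c_m$ and which `left` and `right` descend. At a door where player 2 plays 1, these two actions lead to the root of the second tree. Policy $(i,b)$ plays 1 at door $i$, plays $b\in\{0,1\}$ at the gate, and plays 0 elsewhere. Its value is $1/2+\Delta$ if $b=0$, and 1 if $b=1$.

The shortcut through door $i$ gives each member diameter at most $d+2+\log_2m=\mathcal O(\log T)$. The shortfall argument of Section 5.1 gives span at most 1. For Assumption 1, check the gate and stay if it is open. Otherwise walk to $c_m$ and stay there. The regret over $t$ steps is again at most $2\sqrt t$.

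*Proof of Theorem 9(c).* Player 2 starts the block with $(i,0)$, where $i$ is uniformly random. In Plan 1 it opens the gate at time $3n$. In Plan 2 it opens the gate at the start of a uniformly random slot. Each plan has probability $1/2$.

Let $P_0$ be the law of $i$ and the play when the gate stays closed. Let $X$ be the number of visits to $c_m$ during $[2n,3n)$. If $P_0(X\le n/2)\ge1/2$, then Plan 1 costs at least $n\Delta/4$.

Suppose instead that $P_0(X>n/2)>1/2$. Until door $i$ is visited, play agrees with play against the policy that always chooses 0, which does not depend on $i$. So door $i$ is visited before time $3n$ with probability at most $3/32$. Hence, with probability at least $3/8$, we have $X>n/2$ and no such visit.

On this event, the learner occupies no internal node of the second tree during $[n,3n)$. Indeed, it cannot enter that tree, and if it began the block there it left within $\log_2m$ steps. A visit to $c_m$ at time $t\in[2n,3n)$ therefore implies that the learner was in the corridor throughout $[t-2w+1,t]$. In particular, the slot before the one containing $t$ is blind.

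The visits to $c_m$ occupy at least $n/(2w)$ slots, so at least a quarter of all slots are blind. Plan 2 thus costs at least $\frac38\cdot\frac14\cdot\frac w4$. Both $w$ and $n\Delta$ are of order $n^{2/3}$. Summing over blocks proves (c). ∎

## 6 DISCUSSION

In a continuing game, learning a fixed opponent and tracking a switching one can have different polynomial rates. With bounded span for splices and oblivious switches, the worst-case rate is $\ell^{2/5}T^{3/5}$, attained by a parametric likelihood test combined with random probes. Bounded diameter for splices restores the rate $\sqrt{\ell T}$ of DiGiovanni and Tewari [2021], without ergodicity, separation or long phases. Without a condition on splices, or with bounded span and strategic timing, no method improves on the worst-case exponent of scheduled restarts.

These are worst-case results over families, and a particular family may be easier. The hard games grow with $T/\ell$, so they are consistent with tabular $\sqrt{\ell T}$ bounds. We have not optimized the dependence on $C$, $H$ or $\log N$, and HPMG enumerates the family. Efficient implementations for high-dimensional families and guarantees in self-play are not addressed here.

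## A PROOF OF THEOREM 6

We bound the two expectations in Lemma 4. Each epoch allows at most $\log_2T$ scales, and

$$T\delta_K=B\sqrt{KT},\qquad\sum_{k\le K}\frac{B^2}{\delta_k}\le2B\sqrt{KT}.\tag{5}$$

*Cost of probes.* An epoch $k$ of length $n_k$ begins at most $1+n_k/M_j$ frames of scale $j$. Each frame adds $2B^22^jp_j=M_j\delta_k/256$ to $2B^2\Pi$ in conditional expectation. Allowed scales satisfy $M_j\le16B^2/\delta_k^2$. So this epoch and scale contribute at most $B^2/\delta_k+\delta_K\mathbb En_k$. By (5), $2B^2\,\mathbb E\Pi=\mathcal O(B\sqrt{KT}\log T)$.

Now condition on the start of an epoch $k\le K$, and define $y_t$ and $j(t)$ as in the proof of Theorem 5. Call a frame of an allowed scale $j$ *detectable* if it lies within one phase and $j(t)=j$ on it.

*Times outside detectable frames.* If $j(t)$ is not allowed, then $y_t\le2\delta_K$. Otherwise, the scale-$j(t)$ frame containing $t$ extends outside the phase of $t$. Let $w_t\ge1$ be the distance from $t$ to the nearest integer outside that phase. Then $w_t<M_{j(t)}$, so

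$$y_t\le\frac{8B}{\sqrt{M_{j(t)}}}\le\frac{8B}{\sqrt{w_t}}.$$

Over all epochs, these times contribute at most $2T\delta_K+32B\sqrt{\ell T}$.

*A probe in a detectable frame usually ends the epoch.* Consider a detectable frame of scale $j$ that begins at a time $u$ in the epoch. Condition on the history and on the launch of its probe. Call a step *lost* if this probe is running but does not take an own step. A lost step is either controlled by a probe of smaller scale or is one of this probe's travel steps.

Frames are nested, and $\sum_{i<j}p_i\le1/32$. Hence smaller probes control at most $M_j/32$ steps of the frame in expectation. The expected number of such probes is at most $M_j/(32M_1)$, which also bounds the expected number of this probe's trips.

By Lemma 2, the expected sum of $x_t^2$ from $u$ to the end of its cell is at most $18\beta$. The derivation of (3), applied to this probe alone, bounds its expected number of travel steps by

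$$\frac{2HM_j}{32M_1}+36H^2\beta\le\frac{M_j}{32},$$

where we used $M_j\ge M_1=64B^2$. The expected number of lost steps is thus at most $M_j/16$. By Markov's inequality, it exceeds $15M_j/16$ with probability at most $1/15$.

Each own step after the first starts where the preceding own step ended. The own steps therefore form an initial part of a run of $\mathrm{ALG}_{m_j}$ against $\theta_u$, which we complete by independent simulation if necessary. With probability at least $5/8-1/15-T^{-2}\ge1/2$, the conclusion of Lemma 3 holds, at most $15M_j/16$ steps are lost, and $G_u$ holds.

On this event the epoch ends within the frame. Otherwise the probe, which is not aborted, would take all $m_j=M_j/16$ of its own steps within the cell of $u$. Their errors would satisfy $\sum_tx_t^2>17\beta$, contradicting Lemma 2(b).

*Times in detectable frames.* Frames of a given scale are disjoint, and the epoch ends in at most one of them. So the expected number of detectable scale-$j$ frames that begin in the epoch is at most $2/p_j$. Their expected contribution to $\sum_ty_t$ is at most

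$$\frac2{p_j}\cdot M_j\cdot2^{1-j}=\frac{2048B^2}{\delta_k}.$$

Summing over scales and epochs with (5), and applying Lemma 4, gives $\mathbb E\mathcal R(T)=\mathcal O(B\sqrt{KT}\log T)$. ∎
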